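\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algcompatible}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tildeO}{\tilde{O}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of Data-Dependent Bounds\\ for Online Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tsai, Lin, and Li proved gradual-variation and small-loss regret bounds for online portfolio selection that need no lower bound on the price relatives and are attained in nearly linear time per round.
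We give a short, elementary proof of their theorem, with no loss in the rates or the constants.
The idea is to leave the weights of a log-barrier method unnormalized.
The update is then an explicit formula, the regret is controlled by the total mass of the weights, and a single telescoping inequality bounds that mass.
The proof uses no self-concordance theory and no stability lemma, and the algorithms solve no equations.
\end{abstract}

\section{Introduction}

Online portfolio selection (OPS) asks an investor to divide wealth among $d$ assets in each of $T$ rounds and to do almost as well as the best constant rebalanced portfolio.
It is a basic example of online convex optimization with losses that are neither Lipschitz nor smooth.
The optimal regret is $O(d\log T)$ \cite{Cover1991,Cover1996}, but the known algorithms with per-round time nearly linear in $d$ guarantee at best $\tildeO(\sqrt{dT})$ in the worst case \cite{Nesterov2011,Orseau2017,TCL2023}.

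A fast algorithm can still do much better on favorable data.
Two kinds of guarantee express this.
\begin{itemize}
\item A \emph{gradual-variation bound} depends on $V_T$, which measures how much the gradients change between consecutive rounds; see \eqref{eq_variation}.
\item A \emph{small-loss bound} depends on $L_T^\star$, the total loss of the best constant rebalanced portfolio; see \eqref{eq_best_loss}.
\end{itemize}
Early bounds of these kinds required the price relatives to stay away from zero, a condition known as the no-junk-bonds assumption.
Tsai, Lin, and Li \cite{TLL2023} removed it.
Their proof combines an analysis of optimistic follow the regularized leader (FTRL) with self-concordant regularizers, two smoothness lemmas, a stability estimate for the iterates, and a convergence analysis of Newton's method for an implicit update.

We reprove their main theorem \cite[Theorem 1.1]{TLL2023} in the following form, which spells out the rates of their Theorems 6.1 and 6.2.

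\begin{theorem}\label{thm_main}
Without the no-junk-bonds assumption, there are two OPS algorithms whose regrets are, for all $T\geq2$,
\[
O\bigl(\sqrt{dV_T}\log T+d\log T\bigr)
\quad\text{and}\quad
O\bigl(\sqrt{dL_T^\star}\log T+d\log^2T\bigr),
\]
respectively.
Each has regret $O(d\,\mathrm{polylog}(T))$ in the best case and $\tildeO(\sqrt{dT})$ in the worst case, takes $O(d)$ time per round, and needs no advance knowledge of $T$, $V_T$, or $L_T^\star$.
\end{theorem}

Our algorithms are closed-form variants of those in \cite{TLL2023}.
Appendix~\ref{app_comparison} compares the two proofs and checks that our explicit bounds are at most the ones stated there.

\paragraph{Technical Contributions.}
Three observations shorten the proof.
\begin{itemize}
\item The update in \cite{TLL2023} contains a Lagrange multiplier that must be found numerically.
We replace it by the round number $t$.
The resulting weights $w_t$ need not sum to one, and the regret of the rescaled weights is at most $\sum_t\log\norm{w_t}_1$.
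This holds directly for comparators on the boundary of the simplex.

\item The update rule gives an exact expression for $\norm{w_{t+1}}_1$.
We bound it by telescoping terms, using a scalar inequality that holds however far $w_{t+1}$ is from $w_t$.
No stability estimate is needed.

\item The two smoothness properties of the loss both follow from Pinsker's inequality, each in one line (Lemma~\ref{lem_smooth}).
This is the only result we quote in the proof.
\end{itemize}

\paragraph{Notations.}
We write $v(i)$ for the $i$-th entry of $v\in\R^d$, $e$ for the all-ones vector, and $\Delta$ for the probability simplex.
The non-negative and positive orthants are $\R_+^d$ and $\R_{++}^d$.
The product $\odot$, the quotient $\oslash$, and inequalities between vectors are entrywise.
Logarithms are natural, and $\tildeO$ hides logarithmic factors in $d$ and $T$.
We take $d\geq2$, since the regret vanishes when $d=1$.

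\section{Related Works}

\subsection{Log-Barrier Methods for Online Portfolio Selection}

Nesterov's barrier subgradient method \cite{Nesterov2011} and mirror descent with the log-barrier \cite{TCL2023} attain $\tildeO(\sqrt{dT})$ regret by solving a scalar equation in each round.
The log-barrier also appears in slower algorithms whose regret is polylogarithmic in $T$ \cite{Luo2018,Zimmert2022,Jezequel2022}.
A recent preprint of Jouanne, Santoni, and Scullin \cite{Jouanne2026} obtains $O(d\log T)$ regret with $O(d^5)$ operations per round.
Because of their running times, these results do not imply Theorem~\ref{thm_main}.

\subsection{Updates Without the Simplex Constraint}

In batch estimation of mixture proportions, it is known that the simplex constraint can be exchanged for a linear penalty with a known multiplier; see Kim et al.\ \cite[Section 3.1]{Kim2020}.
It is also known that log-barrier steps on the positive orthant are explicit \cite{Bauschke2017}.
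Our update brings these two facts to the online setting.
Other explicit updates include Soft-Bayes \cite{Orseau2017} for OPS and the Prod-type approximation of log-barrier mirror descent that Zimmert and Marinov \cite{Zimmert2024} use for bandits.

\subsection{Data-Dependent Bounds}

The closest work is \cite{TLL2023}.
We take from it the definition of $V_T$, the idea of predicting $x_t\odot\nabla f_t(x_t)$ instead of the gradient, the shape of the resulting update, and the form of the two smoothness properties.
Tsai, Cheng, and Li \cite[Lemma 4]{TCL2024} later extended one of these properties to density matrices and simplified its proof, using self-concordance.
They rely on \cite{TLL2023} for the regret bound.
We know of no other simplification of the original argument.

We also use the following standard techniques.
\begin{itemize}
\item Optimistic updates, and cancelling the movement of the iterates against a negative term in the regret, are due to Chiang et al.\ \cite{Chiang2012} and Rakhlin and Sridharan \cite{Rakhlin2013}.
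Wei and Luo \cite{Wei2018} used them with the log-barrier in bandit problems.
\item Tuning the learning rate by the errors observed so far follows Auer, Cesa-Bianchi, and Gentile \cite{Auer2002}.
\item The passage from a self-bounding inequality to a small-loss bound is as in Srebro, Sridharan, and Tewari \cite{Srebro2010}.
\end{itemize}

\section{``Smoothness'' from Pinsker's Inequality}\label{sec_ops}

\subsection{Online Portfolio Selection}

Round $t$ of OPS proceeds as follows.
\begin{itemize}
\item \textsc{Investor} picks a portfolio $x_t\in\Delta$.
\item \textsc{Market} reveals a non-zero vector of price relatives $a_t\in\R_+^d$.
\item \textsc{Investor} pays $f_t(x_t)$, where $f_t(x)\coloneqq-\log\ip{a_t,x}$.
\end{itemize}
The regret against a portfolio $x\in\Delta$ with finite losses is
\[
R_T(x)\coloneqq\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x)\bigr).
\]
All bounds below hold for every such $x$.
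Rescaling $a_t$ does not change the regret, so we adopt the normalization $\norm{a_t}_\infty=1$ of \cite{TLL2023}.

\subsection{Two Smoothness Inequalities}

For non-zero $a\in\R_+^d$ and $u,v\in\R_{++}^d$, define
\[
\pi(a,u)\coloneqq\frac{a\odot u}{\ip{a,u}}\in\Delta,
\qquad
D(v,u)\coloneqq\sum_{i=1}^d\left(\frac{v(i)}{u(i)}-1-\log\frac{v(i)}{u(i)}\right).
\]
The vector $\pi(a,u)$ is the distribution of wealth after the prices move by $a$, starting from holdings $u$.
It is unchanged when $u$ is rescaled, and $\pi(a_t,x)=-x\odot\nabla f_t(x)$.
The function $D$ is the Bregman divergence of the log-barrier; each of its summands is non-negative.

\begin{lemma}\label{lem_smooth}
Let $a\in\R_+^d$ with $\norm{a}_\infty=1$. Then,
\begin{enumerate}[label=(\roman*)]
\item $\norm{\pi(a,u)-\pi(a,v)}_2^2\leq D(v,u)$ for all $u,v\in\R_{++}^d$;
\item $\norm{\pi(a,x)-x}_2^2\leq-\log\ip{a,x}$ for all $x\in\Delta\cap\R_{++}^d$.
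\end{enumerate}
\end{lemma}

The two parts take the place of Lemmas 4.6 and 4.7 of \cite{TLL2023}.
They are proved in Appendix~\ref{app_smooth}.

\section{Unnormalized LB-FTRL with Optimism}\label{sec_algorithm}

Algorithm~\ref{alg_main} keeps a vector of positive weights $w_t$ and invests in proportion to it.
Before round $t$, it holds a prediction $p_t\in\Delta$ of $q_t\coloneqq\pi(a_t,x_t)$.
After the round, it records an error $\varepsilon_t$, which is used to tune the inverse learning rate.
Section~\ref{sec_bounds} gives two choices of $p_t$ and $\varepsilon_t$.

\begin{algorithm}[ht]
\caption{Unnormalized LB-FTRL with Optimism}
\label{alg_main}
\begin{algorithmic}[1]
\STATE $s_1\leftarrow e$, \ $p_1\leftarrow e/d$, \ $E_0\leftarrow0$.
\FORALL{$t\in\N$}
\STATE $\gamma_t\leftarrow3+\sqrt{E_{t-1}/(4d)}$.
\STATE $w_t\leftarrow(\gamma_te+p_t)\oslash s_t$.
\STATE Play $x_t\leftarrow w_t/\norm{w_t}_1$, observe $a_t$, and set $q_t\leftarrow\pi(a_t,w_t)$.
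\STATE $s_{t+1}\leftarrow s_t+e-q_t\oslash w_t$.
\STATE Choose $p_{t+1}\in\Delta$ and $\varepsilon_t\in[0,2]$, and set $E_t\leftarrow E_{t-1}+\varepsilon_t^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Unrolling the recursion for $s_t$ gives
\[
w_t(i)=\frac{\gamma_t+p_t(i)}{t-\sum_{\tau<t}a_\tau(i)/\ip{a_\tau,w_\tau}}.
\]
The iterates of optimistic FTRL with the log-barrier (LB-FTRL) have the same form \cite[Appendix F]{TLL2023}, except that $t$ is replaced by the number that makes the weights sum to one.
Our choice amounts to running FTRL on the whole orthant with the penalized losses $f_t(w)+\ip{e,w}$.
This interpretation is not needed in the proof.

Set $w_0\coloneqq w_1$ and $D_t\coloneqq D(w_t,w_{t-1})$, so that $D_1=0$.
The next theorem says that the part of the prediction error caused by the movement of the weights is free.

\begin{theorem}\label{thm_general}
Algorithm~\ref{alg_main} is well-defined, with $w_t\in\R_{++}^d$ for all $t$.
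If
\begin{equation}\label{eq_condition}
\norm{q_t-p_t}_2\leq\varepsilon_t+\sqrt{D_t},\quad\forall t\in\N,
\end{equation}
then, for all $T\in\N$,
\[
R_T(x)\leq\sum_{t=1}^T\log\norm{w_t}_1
\leq\frac{\log T+5}{2}\sqrt{dE_T}+d(3\log T+2).
\]
\end{theorem}

The proof is in Appendix~\ref{app_general}.
It rests on the identity \eqref{eq_identity}, which yields both the positivity of the weights and the bound on their mass.

\section{Data-Dependent Bounds for OPS}\label{sec_bounds}

Each bound in this section follows from Theorem~\ref{thm_general}, Lemma~\ref{lem_smooth}, and the triangle inequality.
The details, and the deduction of Theorem~\ref{thm_main}, are in Appendix~\ref{app_bounds}.

\subsection{Gradual-Variation Bound}

As in \cite{TLL2023}, the gradual variation is measured at the portfolios played, in the dual local norm of the log-barrier:
\begin{equation}\label{eq_variation}
\begin{split}
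V_T&\coloneqq\sum_{t=2}^T\norm{x_{t-1}\odot(\nabla f_t(x_{t-1})-\nabla f_{t-1}(x_{t-1}))}_2^2\\
&=\sum_{t=2}^T\norm{\pi(a_t,w_{t-1})-q_{t-1}}_2^2.
\end{split}
\end{equation}
To exploit a small $V_T$, we predict that the last price movement will repeat.

\begin{theorem}\label{thm_variation}
With $p_{t+1}=q_t$ and $\varepsilon_t=\norm{\pi(a_t,w_{t-1})-p_t}_2$, Algorithm~\ref{alg_main} satisfies, for all $T\in\N$,
\[
R_T(x)\leq\frac{\log T+5}{2}\sqrt{d(V_T+1)}+d(3\log T+2).
\]
\end{theorem}

For example, a constant sequence $a_t$ has $V_T=0$, and the regret is $O(d\log T)$.

\subsection{Small-Loss Bound}

Define
\begin{equation}\label{eq_best_loss}
L_T^\star\coloneqq\min_{x\in\Delta}\sum_{t=1}^Tf_t(x).
\end{equation}
By Lemma~\ref{lem_smooth}(ii), a round with a small loss barely changes the distribution of wealth.
We therefore use the last portfolio as the prediction.

\begin{theorem}\label{thm_small_loss}
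With $p_{t+1}=x_t$ and $\varepsilon_t=\norm{q_t-x_t}_2$, Algorithm~\ref{alg_main} satisfies, for all $T\in\N$,
\[
R_T(x)\leq(\log T+5)\sqrt{dL_T^\star}+\frac d4(\log T+5)^2+d(6\log T+4).
\]
\end{theorem}

For example, if the same asset is best in every round, then $L_T^\star=0$ and the regret is $O(d\log^2T)$.

\paragraph{Time Complexity.}
The algorithm uses $\varepsilon_t$ only through $\varepsilon_t^2$.
With either choice above, a round is therefore carried out exactly by $O(d)$ arithmetic operations and one square root.

\section{Concluding Remarks}

Once the weights are allowed to leave the simplex, the gradual-variation and small-loss bounds of \cite{TLL2023} become two cases of one telescoping argument.
We have not treated the supplementary second-order bound in their Appendix I, which is not part of their main theorem.

The argument depends on the identity $f_t(cw)=f_t(w)-\log c$, which turns the cost of rescaling into $\log\norm{w_t}_1$.
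The logarithmic loss on density matrices satisfies the same identity, and it would be interesting to know whether the rest of the proof extends to that setting.

\appendix

\section{A Comparison with the Original Proof}\label{app_comparison}

This appendix is not used in the proofs.
Table~\ref{tab_comparison} lists what replaces each part of the argument in \cite{TLL2023}.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs.}
\label{tab_comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.52\linewidth}p{0.38\linewidth}}
\toprule
Tsai, Lin, and Li \cite{TLL2023} & This work\\
\midrule
Self-concordance theory and a general FTRL bound (Appendices C and D) & The identity \eqref{eq_identity} and the scalar inequality \eqref{eq_scalar}\\
Two separate smoothness arguments (Appendix E) & Pinsker's inequality\\
Solvability of the implicit update and analysis of Newton's method (Appendix F.1) & Not needed\\
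Moving the comparator off the boundary (Appendix F.2) & Not needed\\
Stability of the iterates (Lemma G.1) & Not needed\\
Two learning-rate analyses (Appendices G and H) & One inequality, \eqref{eq_tuning}\\
\bottomrule
\end{tabular}
\end{table}

We now compare constants, as functions of $d$, $T$, $V_T$, and $L_T^\star$.
Write $\ell=\log T$.

\paragraph{Gradual variation.}
Let $S=\sqrt{dV_T+512d^2}$.
The bound of \cite[Theorem 6.1]{TLL2023} is $(\ell+8)S+\sqrt{2d}\,\ell+2-128\sqrt{2d}$.
Ours is $\ell(y/2+3d)+5y/2+2d$, where $y=\sqrt{d(V_T+1)}$.
Since $y^2+(22d)^2\leq S^2$, we have $y/2+3d\leq S$.
By $d\geq2$ and the Cauchy--Schwarz inequality,
\[
\tfrac52y+2d+128\sqrt{2d}\leq\tfrac52y+6\cdot22d\leq\tfrac{13}{2}S.
\]
Hence our bound is the smaller one for every $T$.

\paragraph{Small loss.}
The bound of \cite[Theorem 6.2]{TLL2023} is $2(\ell+2)\sqrt{4dL_T^\star+4d^2+d}+d(\ell+2)^2$.
Ours, minus $d(\ell+2)^2$, equals
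\[
(\ell+5)\sqrt{dL_T^\star}+\bigl(3\ell+7-\tfrac34(\ell-1)^2\bigr)d
\leq\sqrt{(\ell+5)^2+(3\ell+7)^2}\,\sqrt{dL_T^\star+d^2}.
\]
The first square root on the right is at most $4(\ell+2)$ when $6\ell^2+12\ell\geq10$.
Hence our bound is the smaller one for every $T\geq2$.
For $T=1$, the regret of $x_1=e/d$ is at most $\log d$, which is also below their bound.

\section{Proof of Lemma~\ref{lem_smooth} (Smoothness Inequalities)}\label{app_smooth}

For $p,q\in\Delta$, let $\KL(p\|q)\coloneqq\sum_{i:p(i)>0}p(i)\log(p(i)/q(i))$.
Pinsker's inequality states that $\frac12\norm{p-q}_1^2\leq\KL(p\|q)$ \cite[Lemma 11.6.1]{CoverThomas2006}.
The entries of $p-q$ sum to zero, so $\norm{p-q}_\infty\leq\frac12\norm{p-q}_1$ and
\[
\norm{p-q}_2^2\leq\tfrac12\norm{p-q}_1^2\leq\KL(p\|q).
\]
It remains to bound two relative entropies.

For (i), let $p=\pi(a,u)$ and $\rho=v\oslash u$, so that $\pi(a,v)=p\odot\rho/\ip{p,\rho}$.
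By $\log y\leq y-1$ and $p(i)\leq1$,
\begin{align*}
\KL(p\|\pi(a,v))&=\log\ip{p,\rho}-\sum_ip(i)\log\rho(i)\\
&\leq\sum_ip(i)\bigl(\rho(i)-1-\log\rho(i)\bigr)\leq D(v,u).
\end{align*}

For (ii), let $p=\pi(a,x)$.
Then $p(i)/x(i)\leq1/\ip{a,x}$ for all $i$, and so $\KL(p\|x)\leq-\log\ip{a,x}$. \qed

\section{Proof of Theorem~\ref{thm_general} (Regret of Unnormalized LB-FTRL)}\label{app_general}

Write $\xi_t\coloneqq q_t-p_t$.
Its entries lie in $[-1,1]$ and sum to zero.
Note also that $\gamma_1=3$ and $0\leq\gamma_{t+1}-\gamma_t\leq\varepsilon_t/(2\sqrt d)\leq1$.

\paragraph{Step 1: The weights are positive.}
Suppose that $e\leq s_t\leq te$, as is the case for $t=1$.
Then $w_t\in\R_{++}^d$, so $q_t$ is defined.
Substituting $s_t=(\gamma_te+p_t)\oslash w_t$ in the update of $s_t$ gives
\begin{equation}\label{eq_identity}
s_{t+1}-e=(\gamma_te-\xi_t)\oslash w_t.
\end{equation}
The right-hand side is positive, and $s_{t+1}\leq s_t+e$ by the update rule.
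By induction, $e\leq s_t\leq te$ for all $t$.
Therefore,
\begin{equation}\label{eq_range}
\gamma_t/t\leq w_t(i)\leq\gamma_t+1\quad\text{for all }t\text{ and }i.
\end{equation}

\paragraph{Step 2: The mass controls the regret.}
By $\log y\leq y-1$ and $q_t\oslash w_t=a_t/\ip{a_t,w_t}$,
\[
f_t(x_t)-f_t(x)=\log\norm{w_t}_1+\log\frac{\ip{a_t,x}}{\ip{a_t,w_t}}
\leq\log\norm{w_t}_1+\ip{s_t-s_{t+1},x}.
\]
Summing over $t$ and using $s_{T+1}\geq e=s_1$ proves the first inequality of the theorem.

\paragraph{Step 3: The mass in one round.}
Fix $T$.
For $t\leq T$, define
\[
h_t\coloneqq\sum_{i=1}^d\log\frac{\gamma_T+1}{w_t(i)},
\]
which is non-negative by \eqref{eq_range}.
Let $t<T$ and $\rho=w_{t+1}\oslash w_t$, so that $\sum_i\log\rho(i)=h_t-h_{t+1}$.
Take the inner product of \eqref{eq_identity} with $w_{t+1}$.
Since $\ip{s_{t+1},w_{t+1}}=d\gamma_{t+1}+1$, we get
\begin{equation}\label{eq_mass}
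\norm{w_{t+1}}_1-1=d\gamma_{t+1}-\ip{\gamma_te-\xi_t,\rho}.
\end{equation}
For any $\beta>1$, $z\in[-1,1]$, and $r>0$,
\begin{equation}\label{eq_scalar}
(\beta-z)r\geq\beta\bigl(1+\log r+\log(1-z/\beta)\bigr)
\geq\beta(1+\log r)-z-\frac{z^2}{2(\beta-1)}.
\end{equation}
The first inequality is $y\geq1+\log y$ at $y=(1-z/\beta)r$.
The second is $-\log(1-y)=\sum_{k\geq1}y^k/k\leq y+y^2/(2(1-|y|))$ at $y=z/\beta$.

Apply \eqref{eq_scalar} with $\beta=\gamma_t-1$, $z=\xi_t(i)$, and $r=\rho(i)$, and sum over $i$.
Then add $\ip{e,\rho}=d+h_t-h_{t+1}+D_{t+1}$, which is the definition of $D_{t+1}$.
As the entries of $\xi_t$ sum to zero, the result is
\begin{equation}\label{eq_lower}
\ip{\gamma_te-\xi_t,\rho}\geq\gamma_t(d+h_t-h_{t+1})+D_{t+1}-\frac{\norm{\xi_t}_2^2}{2\gamma_t-4}.
\end{equation}

\paragraph{Step 4: Telescoping.}
By the definition of $\gamma_t$ and $\gamma_{t+1}\leq\gamma_t+1$,
\[
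\varepsilon_t^2=4d(\gamma_{t+1}-\gamma_t)(\gamma_{t+1}+\gamma_t-6)\leq4d(\gamma_{t+1}-\gamma_t)(2\gamma_t-5).
\]
Hence, by \eqref{eq_condition} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_tuning}
\frac{\norm{\xi_t}_2^2}{2\gamma_t-4}
\leq\frac{(\varepsilon_t+\sqrt{D_t})^2}{(2\gamma_t-5)+1}
\leq\frac{\varepsilon_t^2}{2\gamma_t-5}+D_t
\leq4d(\gamma_{t+1}-\gamma_t)+D_t.
\end{equation}
Combining \eqref{eq_mass}, \eqref{eq_lower}, and \eqref{eq_tuning} with $\gamma_th_{t+1}\leq\gamma_{t+1}h_{t+1}$ gives
\[
\norm{w_{t+1}}_1-1\leq5d(\gamma_{t+1}-\gamma_t)+(\gamma_{t+1}h_{t+1}-\gamma_th_t)+(D_t-D_{t+1}).
\]
The left-hand side is at least $\log\norm{w_{t+1}}_1$.
Sum over $1\leq t<T$.
Since $h_1\geq0$, $D_T\geq0$, and $D_1=0$,
\[
\sum_{t=1}^T\log\norm{w_t}_1\leq\log\norm{w_1}_1+5d(\gamma_T-3)+\gamma_Th_T.
\]
Here $\log\norm{w_1}_1=\log(3d+1)\leq d$ because $d\geq2$, and \eqref{eq_range} gives
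\[
\gamma_Th_T\leq d\gamma_T\log\bigl(T(1+1/\gamma_T)\bigr)\leq d\gamma_T\log T+d.
\]
The sum is thus at most $d(\gamma_T-3)(\log T+5)+d(3\log T+2)$.
Finally, $d(\gamma_T-3)=\frac12\sqrt{dE_{T-1}}\leq\frac12\sqrt{dE_T}$. \qed

\section{Proofs in Section~\ref{sec_bounds} (Data-Dependent Bounds)}\label{app_bounds}

In both theorems, $\varepsilon_t$ is the Euclidean distance between two points of $\Delta$.
Hence $\varepsilon_t\leq\sqrt2$, and the choice is allowed in Algorithm~\ref{alg_main}.

\subsection{Proof of Theorem~\ref{thm_variation}}

By the triangle inequality and Lemma~\ref{lem_smooth}(i),
\[
\norm{q_t-p_t}_2\leq\varepsilon_t+\norm{\pi(a_t,w_t)-\pi(a_t,w_{t-1})}_2\leq\varepsilon_t+\sqrt{D_t},
\]
so Theorem~\ref{thm_general} applies.
We have $\varepsilon_1^2=\norm{q_1-e/d}_2^2=\norm{q_1}_2^2-1/d\leq1$, and $\sum_{t=2}^T\varepsilon_t^2=V_T$ by \eqref{eq_variation}.
Thus $E_T\leq V_T+1$. \qed

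\subsection{Proof of Theorem~\ref{thm_small_loss}}

For all $t\geq1$, we have $x_t=\pi(e,w_t)$ and $p_t=\pi(e,w_{t-1})$.
By the triangle inequality and Lemma~\ref{lem_smooth}(i),
\[
\norm{q_t-p_t}_2\leq\varepsilon_t+\norm{\pi(e,w_t)-\pi(e,w_{t-1})}_2\leq\varepsilon_t+\sqrt{D_t},
\]
so Theorem~\ref{thm_general} applies.
It suffices to bound $R\coloneqq\sum_{t=1}^Tf_t(x_t)-L_T^\star$, the regret against a best portfolio, and we may assume that $R\geq0$.
Lemma~\ref{lem_smooth}(ii) gives $E_T\leq\sum_{t=1}^Tf_t(x_t)=L_T^\star+R$.
With $K=\frac12(\log T+5)\sqrt d$ and $B=d(3\log T+2)$, we obtain
\[
R\leq K\sqrt{L_T^\star+R}+B\leq K\sqrt{L_T^\star}+\frac{K^2+R}{2}+B.
\]
Hence $R\leq2K\sqrt{L_T^\star}+K^2+2B$, which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm_main}}

Section~\ref{sec_bounds} gives the two data-dependent rates, the best cases, and the running time.
Only the worst case remains.
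For both algorithms, $E_T\leq2T$.
If $T\geq d$, then Theorem~\ref{thm_general} gives $R_T(x)=O(\sqrt{dT}\log T)$.
If $T<d$, then $\gamma_t\leq4$ for $t\leq T$, so $\norm{w_t}_1\leq5d$ by \eqref{eq_range}.
The first inequality of Theorem~\ref{thm_general} then gives $R_T(x)\leq T\log(5d)\leq\sqrt{dT}\log(5d)$. \qed

\begin{thebibliography}{99}

\bibitem{Auer2002}
P.~Auer, N.~Cesa-Bianchi, and C.~Gentile.
Adaptive and self-confident on-line learning algorithms.
\emph{J. Comput. Syst. Sci.}, 64(1), 2002.

\bibitem{Bauschke2017}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle.
A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications.
\emph{Math. Oper. Res.}, 42(2), 2017.

\bibitem{Chiang2012}
C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu.
Online optimization with gradual variations.
In \emph{COLT}, 2012.

\bibitem{Cover1991}
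T.~M. Cover.
Universal portfolios.
\emph{Math. Finance}, 1(1), 1991.

\bibitem{Cover1996}
T.~M. Cover and E.~Ordentlich.
Universal portfolios with side information.
\emph{IEEE Trans. Inf. Theory}, 42(2), 1996.

\bibitem{CoverThomas2006}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem{Jezequel2022}
R.~J\'ez\'equel, D.~M. Ostrovskii, and P.~Gaillard.
Efficient and near-optimal online portfolio selection.
arXiv:2209.13932, 2022.

\bibitem{Jouanne2026}
V.~Jouanne, M.~L. Santoni, and M.~L. Scullin.
Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$.
arXiv:2612.38058, 2026.

\bibitem{Kim2020}
Y.~Kim, P.~Carbonetto, M.~Stephens, and M.~Anitescu.
A fast algorithm for maximum likelihood estimation of mixture proportions using sequential quadratic programming.
\emph{J. Comput. Graph. Stat.}, 29(2), 2020. arXiv:1806.01412.

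\bibitem{Luo2018}
H.~Luo, C.-Y. Wei, and K.~Zheng.
Efficient online portfolio with logarithmic regret.
In \emph{NeurIPS}, 2018.

\bibitem{Nesterov2011}
Y.~Nesterov.
Barrier subgradient method.
\emph{Math. Program.}, 127, 2011.

\bibitem{Orseau2017}
L.~Orseau, T.~Lattimore, and S.~Legg.
Soft-Bayes: Prod for mixtures of experts with log-loss.
In \emph{ALT}, 2017. arXiv:1901.02230.

\bibitem{Rakhlin2013}
A.~Rakhlin and K.~Sridharan.
Online learning with predictable sequences.
In \emph{COLT}, 2013.

\bibitem{Srebro2010}
N.~Srebro, K.~Sridharan, and A.~Tewari.
Smoothness, low noise and fast rates.
In \emph{NeurIPS}, 2010.

\bibitem{TCL2023}
C.-E. Tsai, H.-C. Cheng, and Y.-H. Li.
Online self-concordant and relatively smooth minimization, with applications to online portfolio selection and learning quantum states.
In \emph{ALT}, 2023. arXiv:2210.00997.

\bibitem{TCL2024}
C.-E. Tsai, H.-C. Cheng, and Y.-H. Li.
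Fast minimization of expected logarithmic loss via stochastic dual averaging.
In \emph{AISTATS}, 2024. arXiv:2311.02557.

\bibitem{TLL2023}
C.-E. Tsai, Y.-T. Lin, and Y.-H. Li.
Data-dependent bounds for online portfolio selection without Lipschitzness and smoothness.
In \emph{NeurIPS}, 2023. arXiv:2305.13946.

\bibitem{Wei2018}
C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits.
In \emph{COLT}, 2018.

\bibitem{Zimmert2022}
J.~Zimmert, N.~Agarwal, and S.~Kale.
Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states.
In \emph{COLT}, 2022.

\bibitem{Zimmert2024}
J.~Zimmert and T.~V. Marinov.
PRODuctive bandits: Importance weighting no more.
In \emph{NeurIPS}, 2024.

\end{thebibliography}

\end{document}
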